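# A Short Proof of Optimality for Cost-Aware Exploration in Structured Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Liu, You and Qin (2026) that the cost-aware Pitfall-Adapted Nomination (PAN) algorithm almost surely attains the best posterior error exponent per unit of budget. Their proof passes through a differential inclusion, nonsmooth calculus and chain transitive sets. We give a short proof in discrete time. The logarithm of each arm's budget share has an explicit drift, up to an error whose series converges. This gives one relative-entropy inequality for all optimal allocations at once, and a compactness argument completes the proof. Convergence to the optimal value is obtained under a subset of the original hypotheses, with no convexity of the alternatives, no differentiability of the objective and no rate for the estimator. The passage to the posterior needs a support condition on the prior. The original proof uses this condition without listing it, and we show that the statement is false if it is omitted.

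## 1 Introduction

In pure exploration, a learner measures noisy arms in order to answer a question about an unknown instance. When measurements have different prices, performance is naturally measured by how fast the posterior probability of a wrong answer falls with the budget spent. The best rate is the value of a maximin problem over allocations, and a sampling rule attains it if its empirical allocation asymptotically solves that problem.

Several methods achieve such convergence by running an optimizer and tracking its output (Garivier and Kaufmann 2016, Ménard 2019, Wang et al. 2021). Information-directed selection (IDS) instead draws each arm in proportion to its contribution to the evidence against the hardest alternative. You et al. (2023) and Qin and You (2025) proved its optimality for Gaussian best-arm identification, and Qin and Russo (2024) incorporated costs. Liu, You and Qin (2026), henceforth LYQ, treated general queries, structured exponential families and instance-dependent costs. Wang and You (2026) extended the algorithm to multiple correct answers and studied it numerically. To our knowledge, LYQ give the only earlier proof at their level of generality.

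The main difficulty is that the estimator is only assumed to be consistent, so its errors need not be summable. The relative entropy from one fixed optimal allocation then yields optimality only along a subsequence. LYQ therefore prove separately that the information value converges, and that its limit is positive. Those two steps occupy most of their analysis.

**Contributions.** Our proof needs neither step.

First, we compute the drift of the *logarithms* of the budget shares (Lemma 1). The IDS denominator appears there only as a step size, for which we need only a trivial upper bound. The boundary of the simplex requires no separate treatment.

Second, we choose the optimal allocation in the relative entropy *after seeing the trajectory*, as a limit of its most recent near-optimal points (Lemma 3). This replaces the differential inclusion, the Clarke chain rule, LaSalle's principle, the weak Sard property and the theory of pseudo-trajectories and chain transitive sets. The minimax and Robbins–Siegmund theorems also drop out. The only outside results used are the three textbook facts in Appendix F.

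Third, the argument needs less structure. Hardest alternatives need not be unique, and LYQ's Assumptions 5 (convex pieces) and 7 (gradient bound) are not used.

Several ingredients are borrowed. Cost coordinates, the relative-entropy potential with its supergradient bound, and the square summability of reciprocal counts all appear in LYQ (Section 4.1 and Appendix E.4). The potential is classical for replicator dynamics (Hofbauer and Sigmund 1998) and for multiplicative algorithms such as that of Cover (1984); see Chu and Li (2026). Comparing a logarithmic count with a martingale is a familiar device for reinforced processes, which Pemantle (2007) surveys. Lemma 3 is a variant of the argument that iterates return near the solution set and then cannot leave it. That argument is used for inexact subgradient methods (see Larsson et al. 2003) and for stochastic mirror descent (Zhou et al. 2020). The posterior estimate follows the Laplace method of Russo (2020, Proposition 5).

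## 2 Problem Formulation

There are $K$ arms and an unknown instance $\theta\in\Theta\subset\mathbb R^d$. Given the history $\mathcal H_n$ of the first $n$ pulls, the learner chooses an arm $I_{n+1}$ and observes a fresh sample $Y_{n+1}\sim P_{\theta,I_{n+1}}$. Under an instance $\vartheta$, arm $i$ has the canonical exponential-family density
$$b(y)\exp\{\eta_i(\vartheta)T(y)-A(\eta_i(\vartheta))\},$$
and each pull of it costs $C_i(\vartheta)$.

**Assumption 1.** *The set $\Theta$ is compact, each $\eta_i$ is continuous, and $A$ is twice continuously differentiable on an open neighborhood of each $\eta_i(\Theta)$.*

**Assumption 2.** *The known functions $C_i$ are continuous, with values in $[c_{\min},c_{\max}]\subset(0,\infty)$.*

By Assumption 1, the divergences
$$\mathrm{KL}_i(\lambda,\vartheta)\triangleq\mathrm{KL}(P_{\lambda,i}\|P_{\vartheta,i})=\big(\eta_i(\lambda)-\eta_i(\vartheta)\big)A'(\eta_i(\lambda))-A(\eta_i(\lambda))+A(\eta_i(\vartheta))\tag{1}$$
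are bounded and uniformly continuous on $\Theta^2$.

Write $c_i=C_i(\theta)$ and $\rho=c_{\max}/c_{\min}$, and let $\Delta_K$ be the probability simplex. Let $N_{n,i}$ count the pulls of arm $i$ among the first $n$. The budget spent and the *cost allocation* $w_n\in\Delta_K$ are
$$B_n\triangleq\sum_i c_iN_{n,i},\qquad w_{n,i}\triangleq\frac{c_iN_{n,i}}{B_n}.$$

**Posterior error.** The learner seeks an answer $\mathcal I(\theta)$. Put $\mathrm{Alt}(\theta)\triangleq\{\vartheta\in\Theta:\mathcal I(\vartheta)\ne\mathcal I(\theta)\}$, with closure $\overline{\mathrm{Alt}}(\theta)$. For a prior $\Pi_0$ with posteriors $\Pi_n$, the posterior error is $\Pi_n(\mathrm{Alt}(\theta))$.

**Assumption 3.** *The set $\mathrm{Alt}(\theta)$ is a nonempty Borel set at positive distance from $\theta$.*

For a Borel set $S\subseteq\Theta$, let $S^+$ be the support of $\Pi_0$ restricted to $S$. It consists of the points all of whose open neighborhoods $U$ satisfy $\Pi_0(U\cap S)>0$. It is a compact subset of the closure of $S$, and $\Pi_0(S\setminus S^+)=0$.

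**Assumption 4.** *We have $\theta\in\Theta^+$ and $\mathrm{Alt}(\theta)\subseteq\mathrm{Alt}(\theta)^+$.*

**Remark 1** (Comparison of hypotheses). Assumptions 1–3, and Assumption 5 below, are contained in those of LYQ. For the prior, LYQ assume a Lebesgue density bounded above and away from zero. Assumption 4 then excludes only degenerate geometry. It holds if $\Theta$ and $\mathrm{Alt}(\theta)$ lie in the closures of their interiors, for example if each is a union of convex sets with nonempty interior.

LYQ use this nondegeneracy when they bound volumes from below in their Proposition 2, and when they replace $\mathrm{Alt}(\theta)$ by an open subset in their Appendix A.4. Appendix E shows that their main theorem fails if either half of Assumption 4 is omitted.

**Information per unit cost.** For $w\in\Delta_K$, define
$$L(w;\vartheta)\triangleq\sum_i w_i\frac{\mathrm{KL}_i(\theta,\vartheta)}{c_i},\qquad \Phi(w)\triangleq\min_{\vartheta\in\overline{\mathrm{Alt}}(\theta)}L(w;\vartheta).$$
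The function $\Phi$ is nonnegative. It is continuous because it is a minimum of linear functions with uniformly bounded coefficients. The substitution $w_i=c_ip_i/\sum_jc_jp_j$ is a bijection of $\Delta_K$, so the optimal exponent of LYQ is
$$\Gamma^*\triangleq\max_{p\in\Delta_K}\ \inf_{\vartheta\in\mathrm{Alt}(\theta)}\frac{\sum_ip_i\mathrm{KL}_i(\theta,\vartheta)}{\sum_ip_ic_i}=\max_{w\in\Delta_K}\Phi(w).$$
Let $W^*$ be the set of maximizers of $\Phi$.

**Theorem 1.** *Under Assumptions 1–4, every adaptive sampling rule satisfies*
$$-\frac1{B_n}\log\Pi_n(\mathrm{Alt}(\theta))-\Phi(w_n)\longrightarrow0\qquad\mathbb P_\theta\text{-a.s.}$$

Hence no rule has an exponent above $\Gamma^*$, and a rule attains $\Gamma^*$ exactly when $\Phi(w_n)\to\Gamma^*$. The proof is in Appendix A.

## 3 The Algorithm

We recall cost-aware PAN (LYQ, Algorithm 1). Round $n\ge0$ chooses $I_{n+1}$ as follows.

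**Estimation rule.** Compute an estimate $\theta_n\in\Theta$ from the history.

**Assumption 5.** *If $N_{n,i}\to\infty$ for every $i$, then $\theta_n\to\theta$ almost surely.*

**Detection rule.** Choose any hardest alternative
$$\vartheta_n\in\operatorname*{arg\,min}_{\vartheta\in\overline{\mathrm{Alt}}(\theta_n)}\ \sum_iN_{n,i}\,\mathrm{KL}_i(\theta_n,\vartheta).\tag{2}$$
LYQ split the alternative set into finitely many convex pieces, select the piece with the smallest infimum, and minimize over its closure. Every such choice satisfies (2). Ties may be broken in any measurable way, and any randomness used to break them is included in $\mathcal H_n$.

**Selection rule.** Set
$$g_{n,i}\triangleq\frac{\mathrm{KL}_i(\theta_n,\vartheta_n)}{C_i(\theta_n)},\qquad Z_n\triangleq\sum_jN_{n,j}\,g_{n,j},$$
and write $q_{n,i}\triangleq\mathbb P_\theta(I_{n+1}=i\mid\mathcal H_n)$. Unless the round is forced, the algorithm samples with
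$$q_{n,i}=\frac{N_{n,i}\,g_{n,i}}{Z_n}.\tag{3}$$
If $Z_n=0$, any arm may be pulled.

**Forced exploration.** Let $\mathcal F$ be the set of $n$ for which $\lfloor n/K\rfloor$ is a perfect square. For $n\in\mathcal F$, the algorithm pulls arm $1+(n\bmod K)$. We use only the following properties:
$$N_{K,i}=1\ \text{ and }\ N_{n,i}\to\infty\quad\text{for all }i,\qquad\sum_{n\in\mathcal F,\ n\ge K}\frac1n<\infty.\tag{4}$$
They also hold with $\lceil n/K\rceil$, which appears in LYQ's pseudocode.

The following is the main theorem of LYQ (their Theorem 2).

**Theorem 2.** *Under Assumptions 1–5, cost-aware PAN satisfies*
$$\lim_{n\to\infty}-\frac1{B_n}\log\Pi_n(\mathrm{Alt}(\theta))=\Gamma^*\qquad\mathbb P_\theta\text{-a.s.}$$

## 4 Dynamics of the Cost Allocations

The first lemma accounts for all the randomness in the choice of arms.

**Lemma 1** (Logarithmic drift). *For $n\ge K$, define $\zeta_n\in\mathbb R^K$ by*
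$$\log\frac{w_{n+1,i}}{w_{n,i}}=\frac{q_{n,i}}{N_{n,i}}-\sum_j\frac{c_jq_{n,j}}{B_n}+\zeta_{n,i}.\tag{5}$$
*Then the series $\sum_n\zeta_n$ converges almost surely.*

When (3) holds, the drift in (5) takes the replicator form
$$\frac{q_{n,i}}{N_{n,i}}-\sum_j\frac{c_jq_{n,j}}{B_n}=\frac{g_{n,i}-\langle w_n,g_n\rangle}{Z_n}.\tag{6}$$
This identity is exact, even though the algorithm uses estimated costs.

The second lemma accounts for the estimation error. It says that $g_n$ is an approximate supergradient of $\Phi$ at $w_n$.

**Lemma 2** (Plug-in error). *On every sample path with $\theta_n\to\theta$, there are numbers $\varepsilon_n\to0$ such that, for all large $n$,*
$$\langle w_n,g_n\rangle\le\Phi(w_n)+\varepsilon_n,\qquad\langle u,g_n\rangle\ge\Phi(u)-\varepsilon_n\quad\text{for all }u\in\Delta_K.$$

The proofs are in Appendices B and C.

## 5 Convergence Analysis

**Theorem 3.** *Under Assumptions 1–3 and 5, cost-aware PAN satisfies $\Phi(w_n)\to\Gamma^*$ almost surely.*

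Theorems 1 and 3 together prove Theorem 2.

For $u,w\in\Delta_K$, where $w$ has positive coordinates, let
$$D(u\|w)\triangleq\sum_{i:u_i>0}u_i\log\frac{u_i}{w_i}\ \ge0.$$
The proof of Theorem 3 has two steps. Appendix D.1 proves the deterministic lemma below. Appendix D.2 verifies its hypothesis by averaging (5) with weights $u\in W^*$.

**Lemma 3** (Last near-optimal visit). *Let $\Phi$ be a continuous function on $\Delta_K$ with maximum $\Gamma^*$ and set of maximizers $W^*$. Let $(w_n)_{n\ge n_0}$ be points of $\Delta_K$ with positive coordinates and $w_{n+1}-w_n\to0$. Put $\gamma_n=\Gamma^*-\Phi(w_n)$. Let $\delta_n\to0$, and let $a_n\ge0$ satisfy $\sum_na_n=\infty$. Suppose that for each $u\in W^*$ there is a convergent series $\sum_nr_n(u)$ with*
$$D(u\|w_{n+1})\le D(u\|w_n)-a_n(\gamma_n-\delta_n)+r_n(u)\qquad(n\ge n_0).\tag{7}$$
*Then $\gamma_n\to0$.*

## 6 Conclusion

Whenever the optimality gap of PAN exceeds the estimation error, its allocation moves closer in relative entropy to every optimal allocation, up to a convergent error series. This property alone forces the value to converge to the optimum.

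The proof also isolates the role of forced exploration. After the first $K$ pulls, it serves only to make the estimator consistent. If all later forced rounds are removed, the conclusions of Theorems 2 and 3 still hold almost surely on the event $\{\theta_n\to\theta\}$. We do not determine when that event has probability one.

# Appendix

## A Proof of Theorem 1

**The likelihood.** Let $\Lambda_n(\vartheta)$ be the log-likelihood ratio of $\theta$ against $\vartheta$ after $n$ pulls. By (1),
$$\Lambda_n(\vartheta)=B_nL(w_n;\vartheta)+\sum_i\big(\eta_i(\theta)-\eta_i(\vartheta)\big)M_{n,i},$$
where
$$M_{n,i}\triangleq\sum_{\ell\le n}\mathbb 1\{I_\ell=i\}\big(T(Y_\ell)-A'(\eta_i(\theta))\big).$$
Under $P_{\theta,i}$, the statistic $T$ has mean $A'(\eta_i(\theta))$ and finite variance $A''(\eta_i(\theta))$. So $M_{n,i}$ is a martingale whose increments have bounded second moments, and $M_{n,i}/n\to0$ almost surely. The $\eta_i$ are bounded and $B_n\ge c_{\min}n$. Hence, almost surely,
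$$\sup_{\vartheta\in\Theta}\big|\Lambda_n(\vartheta)-B_nL(w_n;\vartheta)\big|=o(B_n).\tag{8}$$

**The integral.** Let $\Pi_0(S)>0$, and put $\Psi_S(w)\triangleq\min_{\vartheta\in S^+}L(w;\vartheta)$. Fix $\epsilon>0$. By uniform continuity, we can cover $S^+$ by finitely many open balls $U$, centered in $S^+$, such that $L(w;\cdot)$ varies by at most $\epsilon$ on each $U\cap\Theta$ for every $w$. Let $\kappa>0$ be the least of the masses $\Pi_0(U\cap S)$. Then
$$\kappa\,e^{-B_n(\Psi_S(w_n)+\epsilon)}\le\int_Se^{-B_nL(w_n;\vartheta)}\,\Pi_0(d\vartheta)\le e^{-B_n\Psi_S(w_n)}.$$
The lower bound integrates over a ball containing a minimizer, and the upper bound uses $\Pi_0(S\setminus S^+)=0$. Since $\epsilon$ is arbitrary, (8) gives
$$-\frac1{B_n}\log\int_Se^{-\Lambda_n}\,d\Pi_0=\Psi_S(w_n)+o(1).$$
Applying this to the numerator and denominator of Bayes' formula yields
$$-\frac1{B_n}\log\Pi_n(S)=\Psi_S(w_n)-\Psi_\Theta(w_n)+o(1)\qquad\text{a.s.}\tag{9}$$

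Now use Assumption 4. Since $\theta\in\Theta^+$ and $L(w;\theta)=0$, we have $\Psi_\Theta=0$. Also $\Pi_0(\mathrm{Alt}(\theta))>0$ and $\mathrm{Alt}(\theta)^+=\overline{\mathrm{Alt}}(\theta)$, so $\Psi_{\mathrm{Alt}(\theta)}=\Phi$. Take $S=\mathrm{Alt}(\theta)$ in (9). ∎

## B Proof of Lemma 1

Let $X_n$ be either $N_{n,i}$ or $B_n$. For $n\ge K$, put $\xi_n=(X_{n+1}-X_n)/X_n\ge0$. If $X_n=N_{n,i}$, the successive nonzero values of $\xi_n$ are $1,\frac12,\frac13,\dots$. If $X_n=B_n$, then $\xi_n\le\rho/n$. In both cases, on every path,
$$\sum_{n\ge K}\xi_n^2\le\rho^2\sum_{k\ge1}k^{-2}.$$
The martingale with increments $\xi_n-\mathbb E[\xi_n\mid\mathcal H_n]$ has second moments at most $\mathbb E\sum_n\xi_n^2<\infty$, so it converges almost surely. The series $\sum_n(\xi_n-\log(1+\xi_n))$ also converges, because its terms lie in $[0,\xi_n^2]$. Subtracting the two shows that
$$\sum_{n\ge K}\Big(\log\frac{X_{n+1}}{X_n}-\mathbb E[\xi_n\mid\mathcal H_n]\Big)$$
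converges almost surely.

The conditional expectation equals $q_{n,i}/N_{n,i}$ in the first case and $\sum_jc_jq_{n,j}/B_n$ in the second. Since $\log w_{n,i}=\log c_i+\log N_{n,i}-\log B_n$, the series $\sum_n\zeta_{n,i}$ is the difference of these two convergent series. ∎

## C Proof of Lemma 2

By Assumption 3, $\theta_n\notin\mathrm{Alt}(\theta)$ for all large $n$. For such $n$ we have $\mathcal I(\theta_n)=\mathcal I(\theta)$, and so $\mathrm{Alt}(\theta_n)=\mathrm{Alt}(\theta)$. Define
$$\Phi_n(u)\triangleq\min_{\vartheta\in\overline{\mathrm{Alt}}(\theta)}\sum_iu_i\frac{\mathrm{KL}_i(\theta_n,\vartheta)}{c_i},\qquad\tilde g_{n,i}\triangleq\frac{\mathrm{KL}_i(\theta_n,\vartheta_n)}{c_i}.$$
The point $\vartheta_n$ is feasible in this minimum, so $\langle u,\tilde g_n\rangle\ge\Phi_n(u)$ for every $u\in\Delta_K$. Equality holds at $u=w_n$ by (2), because $w_{n,i}/c_i=N_{n,i}/B_n$. Both claimed inequalities follow with
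$$\varepsilon_n\triangleq\sup_{u\in\Delta_K}|\Phi_n(u)-\Phi(u)|+\|g_n-\tilde g_n\|_\infty.$$
The first term tends to zero because each $\mathrm{KL}_i$ is uniformly continuous. The second tends to zero because $\mathrm{KL}_i$ is bounded and $C_i(\theta_n)\to c_i>0$. ∎

## D Proof of Theorem 3

### D.1 Proof of Lemma 3

If $\liminf_n\gamma_n>0$, summing (7) for any one $u\in W^*$ gives $D(u\|w_n)\to-\infty$, which is impossible. So there is an infinite set $G$ of indices along which $\gamma_n\to0$. Add to $G$ every $n\ge n_0$ with $\gamma_n\le\delta_n$. We still have $\gamma_n\to0$ along $G$.

For $m>\min G$, let $\ell(m)$ be the largest element of $G$ smaller than $m$. Then $\ell(m)\to\infty$. Every $n$ with $\ell(m)<n<m$ has $\gamma_n>\delta_n$, so (7) gives
$$D(u\|w_m)\le D(u\|w_{\ell(m)+1})+\sum_{\ell(m)<n<m}r_n(u)\qquad\text{for every }u\in W^*.\tag{10}$$

By compactness, choose a subsequence of indices $m$ along which $\gamma_m\to\limsup_n\gamma_n$ and $w_{\ell(m)}$ converges to some point $u$. Since $\ell(m)\in G$ and $\Phi$ is continuous, $u\in W^*$. We apply (10) with this $u$, along this subsequence.

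The increments of $w_n$ vanish, so $w_{\ell(m)+1}\to u$. Hence $D(u\|w_{\ell(m)+1})\to0$. This holds even if $u$ is on the boundary of the simplex, because only coordinates with $u_i>0$ enter $D$. The sum in (10) tends to zero by the Cauchy criterion.

Thus $D(u\|w_m)\to0$, and Pinsker's inequality gives $w_m\to u$ along the subsequence. Therefore $\limsup_n\gamma_n=\Gamma^*-\Phi(u)=0$. ∎

### D.2 Completing the Proof

Since $0\le\Phi\le\Gamma^*$, we may assume $\Gamma^*>0$. By (4), Assumption 5 and Lemma 1, almost surely $\theta_n\to\theta$ and $\sum_n\zeta_n$ converges. Fix such a path. The rest of the argument is deterministic.

Choose $n_0\ge K$ so that, for $n\ge n_0$, the inequalities of Lemma 2 hold and $\varepsilon_n<\Gamma^*$. Let $n\ge n_0$ and $u\in W^*$, and put $\gamma_n=\Gamma^*-\Phi(w_n)$. We have $\langle u,g_n\rangle\ge\Gamma^*-\varepsilon_n>0$. Since $g_n\ge0$ and every $N_{n,i}\ge1$, it follows that $Z_n>0$.

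**Non-forced rounds.** By (5), (6) and Lemma 2,
$$D(u\|w_{n+1})-D(u\|w_n)=-\frac{\langle u-w_n,g_n\rangle}{Z_n}-\langle u,\zeta_n\rangle\le-\frac{\gamma_n-2\varepsilon_n}{Z_n}-\langle u,\zeta_n\rangle.$$

**Forced rounds.** In (5), we have $q_{n,i}/N_{n,i}\ge0$ and $\sum_jc_jq_{n,j}/B_n\le\rho/n$. Hence
$$D(u\|w_{n+1})-D(u\|w_n)\le\frac\rho n-\langle u,\zeta_n\rangle.$$

**Applying Lemma 3.** These two bounds give (7) with
$$a_n=\frac{\mathbb 1\{n\notin\mathcal F\}}{Z_n},\qquad\delta_n=2\varepsilon_n,\qquad r_n(u)=\frac\rho n\,\mathbb 1\{n\in\mathcal F\}-\langle u,\zeta_n\rangle.$$
The series $\sum_nr_n(u)$ converges for every $u$, by (4) and the choice of path. The $g_{n,i}$ are bounded, so $Z_n=O(n)$, and (4) gives $\sum_na_n=\infty$. Finally, $\|w_{n+1}-w_n\|_1\le2c_{\max}/B_{n+1}\to0$. Lemma 3 yields $\Phi(w_n)\to\Gamma^*$. ∎

**Remark 2** (Plug-in values). LYQ state their Theorem 3 for the two quantities
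$$\inf_{\vartheta\in\mathrm{Alt}(\theta_n)}\sum_iw_{n,i}\frac{\mathrm{KL}_i(\theta_n,\vartheta)}{C_i(\theta_n)}\qquad\text{and}\qquad\inf_{\vartheta\in\mathrm{Alt}(\theta_n)}\frac{\sum_iN_{n,i}\mathrm{KL}_i(\theta_n,\vartheta)}{\sum_iN_{n,i}C_i(\theta_n)}.$$
Since $C_i(\theta_n)/c_i\to1$, each equals $(1+o(1))\Phi_n(w_n)$, with $\Phi_n$ as in Appendix C. So both also converge to $\Gamma^*$.

## E Examples

We show that neither half of Assumption 4 can be omitted. Take two unit-cost arms, each with law $\mathcal N(\vartheta,1)$ under $\vartheta\in\Theta\subset\mathbb R$. Let $\theta=0$ and $\mathcal I(\vartheta)=\mathbb 1\{\vartheta\ge1\}$. Use normalized Lebesgue measure as the prior, and estimate $\theta$ by a point of $\Theta$ nearest to the sample mean. Both cases below satisfy Assumptions 1–7 of LYQ as printed, and both have $\Gamma^*=1/2$.

**An alternative that the prior misses.** If $\Theta=[-1,1]$, then $\mathrm{Alt}(\theta)=\{1\}$. The posterior error is always $0$, so the exponent is $+\infty$.

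**A true instance that the prior misses.** If $\Theta=\{0\}\cup[1,2]$, then $\mathrm{Alt}(\theta)=[1,2]$. The posterior error is always $1$, so the exponent is $0$.

Theorem 3 and formula (9) do not use Assumption 4, so they also describe degenerate cases. By Theorem 3, every limit point of $w_n$ lies in $W^*$. If $\Pi_0(\mathrm{Alt}(\theta))>0$, the conclusion of Theorem 2 therefore holds whenever the continuous function $\Psi_{\mathrm{Alt}(\theta)}-\Psi_\Theta$ equals $\Gamma^*$ on $W^*$. When the optimal allocation is unique, this condition is also necessary.

## F Auxiliary Facts

**Martingale convergence.** A martingale $(M_n)$ with $\sup_n\mathbb E M_n^2<\infty$ converges almost surely to a finite limit.

**Martingale strong law.** If the increments of a martingale $(M_n)$ have uniformly bounded second moments, then $M_n/n\to0$ almost surely.

**Pinsker's inequality.** For $u,w\in\Delta_K$, we have $\|u-w\|_1^2\le2D(u\|w)$.
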